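\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Information Freshness in Switching Gossip Networks: A Short Proof of the Upper Bound and a Corrected Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates to $n$ gossiping nodes whose topology alternates between two graphs according to a continuous time Markov chain (CTMC), with mean holding times $\Theta(h(n))$. The two graphs have static average version ages $\Theta(f_1(n))$ and $\Theta(f_2(n))$, where $f_1(n)=o(f_2(n))$. Srivastava, Maranzatto and Ulukus stated that the switching network has average version age $\Theta(f_1(n))$ whenever $h(n)=O(f_1(n))$. We prove the upper bound in this statement, for all topologies and with explicit constants, by computing two expectations. The lower bound is false in general: a torus and a ring, with ages $\Theta(n^{1/3})$ and $\Theta(n^{1/2})$, can be arranged so that switching at constant rates gives age $O(n^{1/4})$. For a given pair of topologies, we show that the statement holds for all $h(n)=O(f_1(n))$ if and only if the static network with the averaged edge rates has age $\Omega(f_1(n))$. The same method shows that the average age over all nodes is $\Theta(f_2(n))$ when $h(n)=\Omega(n)$.
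\end{abstract}

\section{Introduction}\label{sec:intro}
Vehicles, drones and sensors act on information that quickly goes out of date, and the wireless links among them come and go. Gossiping suits such systems, since a node only has to pass what it knows to its current neighbors. A basic question is how much freshness is lost when a good set of links is available only part of the time.

The age of information \cite{kaul} measures freshness in units of time. The version age counts instead the source updates that a node is missing. Yates \cite{yates} derived recursions for the version age in static gossip networks and showed that it is logarithmic in the fully-connected network. Rings and clustered networks were treated in \cite{buyukates}, and \cite{survey} surveys the area. The age of content was related to propagation times in \cite{ioannidis}. Maranzatto and Michelen \cite{mm} used time reversal to identify the age in a static network with a first passage percolation time. Recent works consider drone mobility \cite{drone} and non-Poisson updates \cite{nonpoisson}.

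Srivastava, Maranzatto and Ulukus studied topologies that switch according to a CTMC, first when one topology is fully-connected \cite{smu1}, and then for two arbitrary topologies \cite{smu2}. Let the static ages be $\Theta(f_1(n))$ and $\Theta(f_2(n))$ with $f_1(n)=o(f_2(n))$, and let both mean holding times be $\Theta(h(n))$. The main result \cite[Theorem~1]{smu2} states that the switching network has age $\Theta(f_1(n))$ if $h(n)=O(f_1(n))$. Its upper bound is argued from three high-probability lemmas. These control the static age through first passage percolation, the occupation time of the CTMC through a variance computation, and the number of source updates through Chebyshev's inequality. We know of no other proof.

In this paper, we prove the upper bound in full generality with none of these tools. We keep one idea of \cite{smu1,smu2}, which is to ignore the second topology and join together the periods spent in the first. The simplification comes from viewing the versions that a node is missing as customers in a queue. By Little's law \cite{little}, the mean version age is exactly the update rate times the mean delay of one version, with or without switching. It remains only to add the mean time that this version loses in the second topology.

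The statement cannot be proved in its entirety, because its lower bound is false. In Section~\ref{sec:fast} we give a counterexample with connected, vertex-transitive topologies. We also prove the lower bound under one added condition, and show that this condition is necessary for the bound to hold over the whole stated range of $h(n)$. The condition holds for the fully-connected and ring pair used as the example in \cite{smu2}. In Section~\ref{sec:typical} we treat the typical set result \cite[Theorem~2]{smu2}, whose lower bounds also need added hypotheses.

\section{System Model and the Version Age Metric}\label{sec:model}
We use the model of \cite{smu2}. A source creates new versions according to a Poisson process $N_0(t)$ of rate $\lambda_e$, and transmits to each node of $\mathcal{N}=\{1,\ldots,n\}$ at rate $\lambda/n$. A \emph{topology} assigns a rate $\lambda_{i,j}\ge0$ to each ordered pair of distinct nodes, with $\sum_j\lambda_{i,j}=\lambda$ for every $i$. There are two topologies, $G_1$ and $G_2$, with rates $\lambda^{(1)}_{i,j}$ and $\lambda^{(2)}_{i,j}$. The \emph{averaged topology} $\bar G$ has rates $(\lambda^{(1)}_{i,j}+\lambda^{(2)}_{i,j})/2$.

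A CTMC on $\{1,2\}$ with transition rates $q_{12},q_{21}>0$ selects the topology in use. Given its path, the transmissions on different edges form independent Poisson processes with the rates of the current topology. The process $N_0$ is independent of the CTMC and of the transmissions. We start the CTMC in its stationary distribution, $\pi_1=q_{21}/(q_{12}+q_{21})$ and $\pi_2=1-\pi_1$. The proof of Lemma~\ref{lem:little} shows that the long-term ages do not depend on this choice.

Each transmission carries the sender's version, and the receiver keeps the newer of the two. Let $N_i(t)$ be the version at node $i$, with $N_i(0)=0$. The version age of node $i$ is $X_i(t)=N_0(t)-N_i(t)$. As in \cite{yates}, long-term ages are taken in expectation:
\begin{align}
v_i=\lim_{t\to\infty}\E[X_i(t)],\qquad
v(\mathcal{A})=\frac{1}{|\mathcal{A}|}\sum_{i\in\mathcal{A}}v_i .
\end{align}
The age of the network is $v=v(\mathcal{N})$. A superscript $G$ denotes the same quantity in the static network with topology $G$.

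A \emph{relay} is a sequence of transmissions at increasing times, the first sent by the source and each later one sent by the receiver of the one before. Let $D_i(s)$ be the least $u$ such that $(s,s+u]$ contains a relay ending at $i$. We call $D_i=D_i(0)$ the \emph{delay} of node $i$. The direct edge from the source gives
\begin{align}\label{eq:tail}
\Prob[D_i(s)>u]\le e^{-\lambda u/n}.
\end{align}

In asymptotic statements, $\lambda$ and $\lambda_e$ are fixed and $n\to\infty$, while the topologies and transition rates may depend on $n$. Our running example is that of \cite{smu2}: $G_1$ is fully-connected and $G_2$ is a ring. In all our examples, a node divides its rate equally among its neighbors.

\section{Fast Switching}\label{sec:fast}
The main proof uses two lemmas, each proved in a few lines in the Appendix. Lemma~\ref{lem:little} is Little's law \cite{little} for missing versions. For static networks it also follows from \cite[Theorem~2]{mm}. Lemma~\ref{lem:clock} is a Wald-type computation, similar to the first step in the proof of \cite[Lemma~2]{smu2}. Let $R_k(\tau)$ be the first time at which the CTMC has spent a total time $\tau$ in state $k$.

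\begin{lemma}\label{lem:little}
In a static or switching network, $v_i=\lambda_e\E[D_i]$.
\end{lemma}

\begin{lemma}\label{lem:clock}
Let $\tau\ge0$ be independent of the CTMC. From either initial state,
\begin{align}
\E[R_1(\tau)]\le\Big(1+\frac{q_{12}}{q_{21}}\Big)\E[\tau]+\frac{1}{q_{21}}.
\end{align}
The same holds with the two states exchanged.
\end{lemma}

\begin{theorem}\label{thm:fast}
For any two topologies, any $q_{12},q_{21}>0$ and every node $i$,
\begin{align}\label{eq:main}
\frac12\,v_i^{\bar G}\le v_i\le\Big(1+\frac{q_{12}}{q_{21}}\Big)v_i^{G_1}+\frac{\lambda_e}{q_{21}}.
\end{align}
In particular, let $v^{G_1}=\Theta(f_1(n))$ and $q_{12},q_{21}=\Theta(1/h(n))$ with $h(n)=O(f_1(n))$. Then $v=O(f_1(n))$. If in addition
\begin{align}\label{eq:cond}
v^{\bar G}=\Omega(f_1(n)),
\end{align}
then $v=\Theta(f_1(n))$.
\end{theorem}

Every topology has age $\Omega(\log n)$ by Lemma~\ref{lem:static} below, so \eqref{eq:cond} is automatic when $f_1(n)=\log n$. The running example therefore has age $\Theta(\log n)$ whenever $h(n)=O(\log n)$.

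\begin{Proof}
Generate the transmissions of the static networks $G_1$ and $G_2$, including those of the source, independently of each other and of the CTMC. Call them schedules 1 and 2. Play schedule $k$ while the CTMC is in state $k$, and pause it otherwise. Every edge then fires at the rate of the current topology, so this constructs the switching network. A transmission listed at time $\tau$ in schedule $k$ takes place at time $R_k(\tau)$. Pausing preserves the order within a schedule, so relays remain relays, and
\begin{align}\label{eq:path}
D_i\le R_k\big(D_i^{G_k}\big),\qquad k=1,2.
\end{align}
Take $k=1$, apply Lemma~\ref{lem:clock} and multiply by $\lambda_e$. By Lemma~\ref{lem:little}, this is the upper bound in \eqref{eq:main}.

Next, run $\bar G$ at double speed. Edge $(i,j)$ then has rate $\lambda^{(1)}_{i,j}+\lambda^{(2)}_{i,j}$ and each source edge has rate $2\lambda/n$, so the switching network can be obtained by thinning. Deleting transmissions cannot shorten a delay. Hence $\E[D_i]\ge\E[D_i^{\bar G}]/2$, which is the lower bound in \eqref{eq:main}.

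Finally, average \eqref{eq:main} over $i$, and use $q_{12}/q_{21}=O(1)$ and $1/q_{21}=O(f_1(n))$.
\end{Proof}

The rest of this section shows that \eqref{eq:cond} cannot be removed. The lower bound in \cite{smu2} is argued by replacing $G_2$ with $G_1$. However, $f_1(n)=o(f_2(n))$ does not compare the topologies edge by edge, and $G_2$ may contain shortcuts that $G_1$ lacks. A static form of this effect appears in \cite[Example~7]{mm}, where a random matching is added to a ring.

Our examples use the following standard static estimates; see \cite{yates,mm,janson}. They play no part in the proof of Theorem~\ref{thm:fast}, and are proved in the Appendix for completeness.

\begin{lemma}\label{lem:static}
In a static network with $n$ nodes:
\begin{enumerate}
\item Every topology $G$ has $v^G\ge\frac{\lambda_e}{\lambda}(\log n-1)$.
\item Every node of a fully-connected component with at least $n/2$ nodes has age $O(\log n)$.
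\item Every node of the ring has age $\Theta(n^{1/2})$, and every node of the $\sqrt n\times\sqrt n$ torus has age $\Theta(n^{1/3})$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:sharp}
Condition \eqref{eq:cond} is needed in the following senses.
\begin{enumerate}
\item For $n=r^4$ with $r\ge2$ an integer, there are a torus $G_1$ and a ring $G_2$ on $\mathcal{N}$, with $v^{G_1}=\Theta(n^{1/3})$ and $v^{G_2}=\Theta(n^{1/2})$, such that $v=O(n^{1/4}+h(n))$ whenever $q_{12},q_{21}=\Theta(1/h(n))$.
\item Suppose that $v^{G_1}=\Theta(f_1(n))$ and that \eqref{eq:cond} fails. Then there is an $h(n)\le f_1(n)$ such that, for $q_{12}=q_{21}=1/h(n)$, the age $v$ is not $\Omega(f_1(n))$.
\end{enumerate}
\end{theorem}

Item 1 gives $v=o(v^{G_1})$ for every $h(n)=o(n^{1/3})$. To contradict \cite[Theorem~1]{smu2} with a sequence defined for all $n$, take $h(n)=1$ and use the running example at the remaining sizes. Item 2 and Theorem~\ref{thm:fast} together show that $v=\Theta(f_1(n))$ holds for all $h(n)=O(f_1(n))$ if and only if \eqref{eq:cond} holds.

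\begin{Proof}
For item 1, let $G_1$ be the torus $\mathbb{Z}_{r^2}\times\mathbb{Z}_{r^2}$. Write its nodes as $(ar+b,y)$ with $0\le a,b<r$ and $0\le y<r^2$. Let $G_2$ be the ring that visits the nodes in the lexicographic order of $(y,b,a)$. The $r$ nodes with the same $y$ and $b$ are then consecutive on the ring. Lemma~\ref{lem:static} gives the static ages.

Fix a node $i=(a_0r+b_0,y_0)$. We build a relay to $i$ in three stages.
\begin{itemize}
\item Wait until the source transmits to some node $(ar+b,y)$ with $y\in\{y_0,\ldots,y_0+r-1\}$ modulo $r^2$. There are $r^3$ such nodes, so the mean wait is $r/\lambda$.
\item Follow at most $2r$ torus edges to $(ar+b_0,y_0)$. Each has rate $\lambda/4$, so the mean time needed in state 1 is at most $8r/\lambda$.
\item Follow at most $r$ ring edges to $i$. Each has rate $\lambda/2$, so the mean time needed in state 2 is at most $2r/\lambda$.
\end{itemize}
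By the strong Markov property, at the start of each stage the unplayed parts of the schedules are fresh Poisson processes, independent of the CTMC. By Lemma~\ref{lem:clock}, each of the last two stages has mean duration $O(r+h(n))$. Lemma~\ref{lem:little} now gives $v_i=O(r+h(n))$, uniformly in $i$.

For item 2, fix $n$ and let $q_{12}=q_{21}=q\to\infty$, by speeding up a single CTMC with unit rates. By the strong law of large numbers, almost surely $R_k(\tau)\to2\tau$ for all $\tau>0$ and both $k$. In the limit, both schedules are played at half speed, which is the static network $\bar G$. The relay that attains $D_i^{\bar G}$ consists of finitely many transmissions at distinct times, so they occur in the same order for all large $q$. Thus $\limsup_{q\to\infty}D_i\le D_i^{\bar G}$ almost surely. The delays are uniformly integrable by \eqref{eq:tail}, and so $\limsup_{q\to\infty}v\le v^{\bar G}$. For each $n$, choose $q\ge1/f_1(n)$ so large that $v\le2v^{\bar G}$, and set $h(n)=1/q$.
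\end{Proof}

\section{Typical Sets and Slow Switching}\label{sec:typical}
A few very stale nodes can dominate the average age. For this reason, \cite{smu2} calls a node typical if its static age in each topology is at most of the order of that topology's average. We make the implied constant explicit.

\begin{definition}
Fix a constant $C>2$. The typical set is
$\mathcal{T}=\{i\in\mathcal{N}: v_i^{G_k}\le Cv^{G_k}\text{ for }k=1,2\}$.
\end{definition}

Markov's inequality gives $|\mathcal{T}|\ge(1-2/C)n$. According to \cite[Theorem~2]{smu2}, the typical set has age $\Theta(f_1(n))$ when $h(n)=O(f_1(n))$, and age $\Theta(f_2(n))$ when $h(n)=\Omega(n\log n)$. We prove both upper bounds, and we prove the lower bounds under added hypotheses. One more lemma is needed, and its proof is in the Appendix. Write $q_1=q_{12}$ and $q_2=q_{21}$.

\begin{lemma}\label{lem:slow}
For any two topologies, any $q_{12},q_{21}>0$, every node $i$ and $k\in\{1,2\}$,
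\begin{align}\label{eq:slow}
\frac{\pi_k\,v_i^{G_k}}{1+q_kv_i^{G_k}/\lambda_e}\le v_i\le v_i^{G_1}+v_i^{G_2}.
\end{align}
\end{lemma}

\begin{theorem}\label{thm:typical}
Let $v^{G_k}=\Theta(f_k(n))$ for $k=1,2$, with $f_1(n)=o(f_2(n))$, and let $q_{12},q_{21}=\Theta(1/h(n))$.
\begin{enumerate}
\item If $h(n)=O(f_1(n))$, then $v(\mathcal{T})=O(f_1(n))$. If also $v^{\bar G}(\mathcal{T})=\Omega(f_1(n))$, then $v(\mathcal{T})=\Theta(f_1(n))$.
\item If $h(n)=\Omega(f_2(n))$, then $v(\mathcal{T})=O(f_2(n))$. In this case $v(\mathcal{T})=\Theta(f_2(n))$ if and only if $v^{G_2}(\mathcal{T})=\Omega(f_2(n))$.
\item If $h(n)=\Omega(n)$, then the whole network has age $v=\Theta(f_2(n))$.
\end{enumerate}
\end{theorem}

Since $f_2(n)=O(n)$ by \eqref{eq:tail}, item 2 includes the range $h(n)=\Omega(n\log n)$. In the running example every node is typical, and \eqref{eq:main} and \eqref{eq:slow} determine the order of the age for every $h(n)$:
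\begin{align}
v=\Theta\big(\log n+\min\{h(n),\sqrt n\}\big).
\end{align}

\begin{Proof}
Item 1 follows by averaging \eqref{eq:main} over $\mathcal{T}$. For the other items, note that $\pi_1,\pi_2=\Theta(1)$. Hence \eqref{eq:slow} gives
\begin{align}\label{eq:sum}
v_i=\Theta\big(v_i^{G_1}+v_i^{G_2}\big)
\end{align}
uniformly on any set of nodes whose two static ages are uniformly $O(h(n))$. In item 2, $\mathcal{T}$ is such a set. In item 3, so is $\mathcal{N}$, because $v_i^{G_k}\le\lambda_en/\lambda$ by \eqref{eq:tail}. Average \eqref{eq:sum} over the set in question. The first term contributes $O(f_1(n))=o(f_2(n))$. The second contributes $v^{G_2}(\mathcal{T})=O(f_2(n))$ in item 2, and $v^{G_2}=\Theta(f_2(n))$ in item 3.
\end{Proof}

Neither added hypothesis can be dropped. For item 1, the torus and ring of Theorem~\ref{thm:sharp} have $\mathcal{T}=\mathcal{N}$. For item 2, let $G_1$ be fully-connected, and let $G_2$ consist of $\lfloor n^{2/3}\rfloor$ isolated pairs and one fully-connected component on the remaining nodes. The source reaches a pair at rate $2\lambda/n$, so the paired nodes have age $\Theta(n)$ in $G_2$. The other nodes have age $O(\log n)$ by Lemma~\ref{lem:static}. Thus $v^{G_2}=\Theta(n^{2/3})$, and for large $n$ the typical set is the large component. By \eqref{eq:slow}, $v(\mathcal{T})=O(\log n)$ for every $h(n)$. Both examples remain valid if $C$ grows with $n$, as long as $C=o(n^{1/3})$.

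\appendix

\begin{Proof}[Proof of Lemma~\ref{lem:little}]
Consider a version created at time $s\le t$. Node $i$ holds this version or a newer one at time $t$ exactly when $D_i(s)\le t-s$. Thus $X_i(t)$ counts the creation times $s\le t$ with $D_i(s)>t-s$. Creation times have rate $\lambda_e$ and are independent of the delays, so
\begin{align}
\E[X_i(t)]=\lambda_e\int_0^t\Prob[D_i(t-u)>u]\,du .
\end{align}
By stationarity the integrand is $\Prob[D_i>u]$, and letting $t\to\infty$ proves the lemma. For any other initial distribution of the CTMC, the integrand tends to $\Prob[D_i>u]$ and is dominated by \eqref{eq:tail}, so the limit is the same.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lem:clock}]
Condition on $\tau$. The initial wait for state 1 has mean at most $1/q_{21}$. While accumulating time $\tau$ in state 1, the CTMC leaves that state $q_{12}\tau$ times on average. Each absence has mean $1/q_{21}$, independently of the number of absences. The mean total time is therefore at most $1/q_{21}+\tau+q_{12}\tau/q_{21}$.
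\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lem:static}]
By Lemma~\ref{lem:little}, it suffices to estimate mean delays.

For item 1, let $I(t)$ count the source and the nodes with $D_i\le t$. Each of them transmits at total rate $\lambda$, so $\frac{d}{dt}\E[I(t)]\le\lambda\E[I(t)]$ and $\E[I(t)]\le e^{\lambda t}$. Hence $\frac1n\sum_i\Prob[D_i>t]\ge1-e^{\lambda t}/n$. Integrate over $0\le t\le(\log n)/\lambda$.

For item 2, let the component have $m\ge n/2$ nodes. The source reaches it after mean time at most $2/\lambda$. When $j$ of its nodes have been reached, a new one is reached at rate at least $\lambda j(m-j)/(m-1)$. The remaining mean time is at most $\sum_{j=1}^{m-1}\frac{m-1}{\lambda j(m-j)}=O(\log n)$, as in \cite{janson}.

For item 3 we follow the method of \cite{mm}. Let $d=1$ for the ring and $d=2$ for the torus, and put $\ell=\lceil n^{1/(d+1)}\rceil$. The ball of radius $\ell$ around $i$ has $\Theta(\ell^d)$ nodes, so the source transmits into it at rate $\Theta(1/\ell)$. Waiting for such a transmission and then following a shortest path gives $\E[D_i]=O(\ell)$.

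Conversely, suppose $D_i\le c\ell$. Then either the source transmits into the ball by time $c\ell$, or a relay to $i$ within $(0,c\ell]$ ends with $\ell$ node-to-node transmissions. The first event has probability $O(c)$. Every node receives from its neighbors at total rate $\lambda$, so the expected number of time-ordered chains of $\ell$ such transmissions within $(0,c\ell]$ that end at $i$ is $(\lambda c\ell)^\ell/\ell!\le(e\lambda c)^\ell$. For a small constant $c$, both events have probability at most $1/4$. Hence $\E[D_i]\ge c\ell/2$.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lem:slow}]
Use the two schedules from the proof of Theorem~\ref{thm:fast}. By time $D_i^{G_1}+D_i^{G_2}$, the CTMC has spent at least $D_i^{G_k}$ in state $k$ for some $k$. Then \eqref{eq:path} gives $D_i\le D_i^{G_1}+D_i^{G_2}$, and Lemma~\ref{lem:little} gives the upper bound.

With probability $\pi_k$, the CTMC starts in state $k$. It then stays there for an exponential time $H$ of rate $q_k$, and $D_i\ge\min\{D_i^{G_k},H\}$. Put $\mu=\E[D_i^{G_k}]$ and
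\begin{align}
\alpha=\E[\min\{D_i^{G_k},H\}]=\int_0^\infty\Prob[D_i^{G_k}>u]\,e^{-q_ku}\,du .
\end{align}
Then $\E[D_i]\ge\pi_k\alpha$ and $\Prob[D_i^{G_k}>H]=q_k\alpha$. If schedule $k$ has not reached $i$ by time $H$, the relays that start after $H$ reach it after a further mean time $\mu$. This is the usual submultiplicativity of first passage times; see \cite[Section~2.1]{aldous}. Hence $\mu\le\alpha+q_k\alpha\mu$, that is, $\alpha\ge\mu/(1+q_k\mu)$. Lemma~\ref{lem:little} gives the lower bound.
\end{Proof}

\end{document}
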